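# On an Exponential Gap between Local and Global Optimizers of Expected Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian optimization selects each query by maximizing an acquisition function, usually with a local method. Kim and Choi measure such a method by its regret difference from the global optimizer, and show that restarts make this difference small. We prove a limit of that approach: the global optimizer can be exponentially worse than the local optimizer compared with it. We consider noise-free expected improvement (EI) in $d$ dimensions, with a fixed squared exponential or Matérn 5/2 kernel. The objective has a sufficiently deep nondegenerate well, which contains the first query. If EI is maximized by gradient ascent from the best observation, at most $\mathrm{poly}(d)+O(d^2\log(1/\epsilon))$ queries ever have regret above $\epsilon$. If EI is maximized globally, at most one of the first $e^{d/40}$ queries has regret below a dimension-free constant. Adding one uniform restart per round to the local optimizer causes the same failure with high probability. In an explicit example, halving the regret takes $O(d)$ queries with the local optimizer and $e^{\Omega(d)}$ with the global one.

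## 1 Introduction

Bayesian optimization looks for a minimizer

$$x^\dagger\in\arg\min_{x\in\mathcal X}f(x),\qquad \mathcal X\subset\mathbb R^d,$$

of a function that is costly to evaluate. Each round fits a Gaussian process to the observations and queries a maximizer of an acquisition function. Most analyses assume that this inner problem is solved exactly, whereas implementations run a local method from a few initial points.

Kim and Choi [8] study this discrepancy through the *instantaneous regret difference* between local and global optimizers. If each of $N$ independent starts reaches the global optimizer with probability $\beta_g$, the two regrets differ with probability at most $(1-\beta_g)^N$. They conclude that enough restarts recover the convergence quality of the global optimizer, and they suggest extending the comparison to cumulative regret.

A guarantee obtained by adding a regret difference to the regret of the global optimizer can never be smaller than the latter. We ask how much is lost in this way. For EI, the acquisition function in the experiments of [8], the loss is exponential in the dimension. Our contributions are as follows:

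- We prove that unmodified EI, maximized locally from the best observation, converges linearly with polynomial dependence on $d$ (Theorem 1).
- We prove that, on the same objectives, the global optimizer and every multi-started optimizer with a uniform start stall for exponentially many rounds (Theorem 2). We determine the accuracy at which they stall, up to a constant in the exponent (Theorem 3).
- We give an example in which the local optimizer has optimal dependence on $d$, and the regret difference is a constant fraction of the range of $f$, in its favor (Corollary 1).

## 2 Background

This section defines the optimizers and objectives under study, and then reviews related results.

### 2.1 Bayesian Optimization

The domain $\mathcal X$ is a closed cube of side at least one, and observations are noise-free. The prior has mean zero and kernel $k(x,x')=\kappa(\|x-x'\|)$, where

$$\kappa(h)=e^{-h^2/2}\qquad\text{or}\qquad \kappa(h)=\left(1+\sqrt5h+\tfrac53h^2\right)e^{-\sqrt5h}.$$

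Both kernels are Gaussian scale mixtures:

$$\kappa(h)=\mathbb E\,e^{-\omega h^2/2},\qquad\text{with }\omega=1\text{ and }\omega=5/\chi_5^2,\text{ respectively}.\tag{1}$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, let $\psi(x)=k(\cdot,x)$, and let $f\in\mathcal H$.

The first query $x_1$ is given. At round $t\ge2$, let $P$ be the orthogonal projection onto the orthogonal complement of $\psi(x_1),\dots,\psi(x_{t-1})$. We usually omit the round index. The posterior mean and standard deviation are

$$\mu=f-Pf,\qquad \sigma(x)=\|P\psi(x)\|\le1.$$

We write $\mu_1$ for the posterior mean given $x_1$ alone. The *incumbent* $x^\ddagger$ is a past query with the smallest value of $f$. Put $m(x)=f(x^\ddagger)-\mu(x)$ and $z=m/\sigma$. With $\xi\sim\mathcal N(0,1)$, the EI criterion is

$$a(x)=\mathbb E\big(m(x)+\sigma(x)\xi\big)_+=\sigma(x)\,\tau(z(x)),\qquad \tau(z)=z\Phi(z)+\phi(z),$$

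where $\Phi$ and $\phi$ are the standard normal distribution function and density. It vanishes at past queries and is positive elsewhere. Finally, define

$$\eta(x)=\max_{\|u\|=1}\|P\partial_u\psi(x)\|,\qquad s=\max\{\|\nabla\mu(x^\ddagger)\|,\ \eta(x^\ddagger)\}.$$

Thus $\eta(x)$ is the largest posterior standard deviation of a directional derivative at $x$. It is positive because $k$ has a positive spectral density.

**Definition 1 (Global optimizer).** The point $x_{t,g}$ is any maximizer of $a$ over $\mathcal X$.

**Definition 2 (Incumbent-started local optimizer).** Choose a unit vector $u$ along which the one-sided derivative $s_0$ of $a$ at $x^\ddagger$ is at least $s/3$. Move from $x^\ddagger$ in direction $u$ for any positive distance over which the slope of $a$ stays positive. Then, optionally, follow the normalized gradient flow of $a$. The output $x_{t,l}$ is any point of this path at which the slope along the path is at most $s_0/2$. If the path reaches $\partial\mathcal X$, the output may be any point of $\mathcal X$ with at least the acquisition value reached there.

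This definition includes a single line search, as well as gradient flow run to a stationary point. The steepest direction is always admissible. Indeed, the one-sided derivative is $\mathbb E(-\partial_u\mu+\|P\partial_u\psi\|\xi)_+$. It is at least $\|\nabla\mu\|$ in the direction of $-\nabla\mu$, and at least $\eta/\sqrt{2\pi}$ in a suitably signed direction attaining $\eta$.

**Definition 3 (Multi-started local optimizer).** Run any ascent method from any number of initial points, one of which, $U_t$, is uniform on $\mathcal X$ and independent of the past. The output $x_{t,m}$ is the result with the largest acquisition value. In particular, $a(x_{t,m})\ge a(U_t)$.

**Definition 4 (Regret and regret difference).** Put $r(x)=f(x)-f(x^\dagger)$ and $r_t=r(x_t)$. For a common history, put $r_{t,g}=r(x_{t,g})$ and $r_{t,l}=r(x_{t,l})$. The regret difference of [8] is $|r_{t,g}-r_{t,l}|$.

**Assumption 1.** For some $B\ge1$ and $\theta\in(0,1]$, the following hold with $\lambda=\theta B$.

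- (A1) $\|f\|_{\mathcal H}\le B$.
- (A2) $r(x)\ge\min\{\lambda\|x-x^\dagger\|^2,\ r_1+\lambda\}$ for all $x\in\mathcal X$.
- (A3) If $x\in\mathcal X$ and $r(x)\le r_1$, then $\|\nabla f(x)\|^2\ge\lambda r(x)$ and $\operatorname{dist}(x,\partial\mathcal X)\ge\theta$.

Here $\theta$ describes the shape of the objective and $B$ its amplitude. Suppose that $\|f_0\|_{\mathcal H}=1$, that $f_0$ has a unique minimizer with positive definite Hessian, and that $\{x\in\mathcal X:f_0(x)\le f_0(x_1)\}$ contains no boundary point and no other stationary point. By compactness, there is a single $\theta$ for which $Bf_0$ satisfies Assumption 1 for all $B\ge1$.

### 2.2 Maximization of Acquisition Functions

Kim, Liu and Chen [7] bound the cumulative regret of inexactly maximized GP-UCB and Thompson sampling by the usual bound plus a penalty. Like [8], they treat inexactness as a loss. Experiments give a more mixed picture. Georgiou et al. [4] compare local and global inner solvers. Hvarfner et al. [5] include initial points near the best observations, and Papenmeier et al. [10] attribute much of the success of high-dimensional Bayesian optimization to the resulting local search. McLeod et al. [9] switch to a separate local method to obtain high accuracy.

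For exactly maximized EI [6], Vazquez and Bect [13] prove that the queries are dense for a class of kernels including Matérn kernels. Bull [1] proves polynomial rates with exponents of order $1/d$. Yarotsky [16] uses the objective $-k(\cdot,x^\dagger)$ to study one-dimensional EI trajectories. Our example has the same shape.

Polynomial dependence on $d$ is known for algorithms that spend queries explicitly on gradient estimation [3, 11, 15]. With exact observations and gradient dominance, such steps converge linearly [11]. The algorithm studied here has no gradient-estimation batches, no trust region, and no parameter depending on $B$ or $\theta$. To our knowledge, neither a dimension-polynomial linear rate for EI nor an exponential advantage of local over global acquisition maximization was previously proved.

## 3 Performance Analysis

Throughout this section, Assumption 1 holds and $B\ge B_0(\theta)$ for a sufficiently large $B_0(\theta)$. Positive constants $c,C,c_0,c_1,\dots$ depend only on $\theta$, while $A$ and $J$ depend only on $B$ and $\theta$. **None depends on $d$.**

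### 3.1 Main Theorems

We state the results and explain their mechanism before turning to the lemmas.

**Theorem 1.** *Let $x_t=x_{t,l}$ for all $t\ge2$, and let $n(\epsilon)=\#\{t\ge1:r_t>\epsilon\}$. For every $\epsilon\in(0,1]$:*

*(a) $n(\epsilon)\le(d+1)^J+Ad^2\log(2/\epsilon)$. The first term can be omitted if $r_1\le B^{-4}$.*

*(b) If $\|f-\mu_1\|_{\mathcal H}\le2$, then $n(\epsilon)\le Ad\log(2/\epsilon)$. This remains true if the optimizer continues from $x_{t,l}$ along any continuous path in $\mathcal X$ on which $a$ is nondecreasing.*

Since $\sum_tr_t=\int_0^{2B}n(\epsilon)\,d\epsilon$, the cumulative regret over an infinite horizon is polynomial in $d$. In case (b), it is $O(d)$.

**Theorem 2.** *Let $d\ge35$, $T\le e^{d/40}$ and $\epsilon_B=e^{-17B^2}$. If $x_t=x_{t,g}$ for all $t\ge2$, then:*

*(a) at most one of $x_1,\dots,x_T$ has regret at most $\epsilon_B$;*

*(b) all but $(d+1)^J$ of them have regret at least $r_1+\lambda$.*

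*If instead $x_t=x_{t,m}$, with any numbers of starts, both statements hold with probability at least $1-2e^{-d/50}$.*

**Theorem 3.** *Suppose that $a(x_t)\ge a(x_{t,l})$ for all $t\ge2$, as is the case for the global optimizer. Then one of the first $(d+1)^J$ queries has regret at most $e^{-cB^2}$.*

Thus both optimizers reach accuracy $e^{-\Theta(B^2)}$ in polynomially many rounds, but only the local optimizer keeps converging. Theorem 2 applies even to the two-start method that compares $x_{t,l}$ with one uniform restart.

The lower bound has a simple cause. Most of the cube remains unexplored for exponentially many rounds, and EI there is at least $e^{-O(B^2)}$. Once the remaining improvement is much smaller, these points win every comparison.

The main difficulty is in Theorem 1. Although distant points have much larger EI, we must prevent local ascent from wasting queries on them. We show that, at intermediate distances $h$ from the incumbent, EI is nearly homogeneous of degree two wherever improvement is plausible. A path that ascends at least as steeply as the radial direction therefore cannot let $a/h^2$ become too small. Consequently, its endpoint has a probability of improvement that is at least an inverse power of $B$.

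### 3.2 Lemmas

Lemmas 1–4 concern a single round with an arbitrary history beginning at $x_1$. Lemmas 5–8 count rounds.

We use the standard facts that $\tau(z)\le z_++1/2$, that $\tau(z)\le e^{-z^2/2}$ for $z\le0$, and that $\tau(z)\sim\phi(z)/z^2$ as $z\to-\infty$. They imply, for $0<v\le1$,

$$\tau(z)\ge v\ \Longrightarrow\ z\ge-\sqrt{2\log(1/v)},\tag{2}$$

and, by continuity and monotonicity of $\tau$,

$$\Phi(z)+\phi(z)\le C\big(1+\min\{z,0\}^2\big)\tau(z).\tag{3}$$

Set $K=18$, $L=2KB$ and $Z_0=6\sqrt{\log B}$.

**Lemma 1 (Smoothness).** *The map $\psi$ is $C^2$. For unit vectors $u,w$ and $h\ge0$,*

$$\|\partial_u\psi\|\le2,\qquad \|\partial_u\partial_w\psi\|\le K,\qquad \|\partial_u^2\psi(x+hu)-\partial_u^2\psi(x)\|\le K\sqrt h.$$

*Hence its Taylor polynomials of degrees one and two have errors at most $Kh^2$ and $Kh^{5/2}$ at distance $h$. Moreover, $\nabla^2a\succeq-LI$ wherever $a>0$.*

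*Proof.* The spectral measure has a finite fourth moment, so $\psi$ is $C^2$. For $j\le2$,

$$\langle\partial_u^j\psi(x+hu),\partial_u^j\psi(x)\rangle=(-1)^j\kappa^{(2j)}(h).$$

For both kernels, differentiation gives $-\kappa''(0)\le5/3$, $\kappa^{(4)}(0)\le25$ and $\sup_{h>0}|\kappa^{(5)}(h)|\le150$. The three bounds follow, using polarization for the mixed derivative.

The function $(m,\sigma)\mapsto\mathbb E(m+\sigma\xi)_+$ is convex, with partial derivatives $\Phi(z)$ and $\phi(z)$. Also, $\partial_u^2m\ge-KB$, and convexity of the norm gives $\partial_u^2\sigma\ge-K$. Therefore $\partial_u^2a\ge-KB-K\ge-L$. ∎

At each round, put

$$\Delta=r(x^\ddagger),\qquad q=\sqrt{\Delta/\lambda},\qquad \eta^\dagger=\eta(x^\dagger),\qquad R=\|Pf\|\le B.$$

All four quantities are nonincreasing in $t$.

**Lemma 2.** *Let $x\in\mathcal X$ and $h=\|x-x^\ddagger\|$. Then:*

*(i) $|f(x)-\mu(x)|\le R\sigma(x)$ and $\sigma(x)\le\eta(x^\ddagger)h+Kh^2$.*

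*(ii) $\|x^\ddagger-x^\dagger\|\le q\le(1+R)s/\lambda\le2s/\theta$ and $|\eta(x^\ddagger)-\eta^\dagger|\le Kq$.*

*(iii) If $Bs\le h\le1$ and $\sigma(x)>0$, then $\sigma(x)\le2Kh^2$ and $(R-z(x))\sigma(x)\ge\lambda h^2/8$.*

*Proof.* Part (i) follows from $f(x)-\mu(x)=\langle Pf,P\psi(x)\rangle$, the identity $P\psi(x^\ddagger)=0$, and Lemma 1.

For (ii), the first inequality follows from (A2), since $\Delta\le r_1$. By (A3),

$$\lambda q\le\|\nabla f(x^\ddagger)\|\le\|\nabla\mu(x^\ddagger)\|+R\eta(x^\ddagger)\le(1+R)s.$$

The last claim holds because $\eta$ is $K$-Lipschitz by Lemma 1.

For (iii), the first bound follows from (i). By (ii), $q\le2h/(\theta B)\le h/3$. Thus $\Delta\le\lambda h^2/9$, while (A2) gives $r(x)\ge\lambda h^2/4$. Hence

$$\lambda h^2/8\le f(x)-f(x^\ddagger)=f(x)-\mu(x)-m(x)\le(R-z(x))\sigma(x).\qquad∎$$

The next lemma is the analogue of the Cauchy decrease condition for trust-region methods.

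**Lemma 3 (Sufficient ascent).** *Let $c_0=\theta/(72K)$. The inequality*

$$a(x)\ge c_0s^2/B\tag{4}$$

*holds at $x_{t,l}$ and at every point of the optimizer's path whose distance from $x^\ddagger$ is at least $s$.*

*Proof.* Parameterize the path by arclength $\ell$. On both pieces, the derivative of the slope is $w^\top\nabla^2a\,w\ge-L$, where $w$ is the unit tangent. The slope cannot decrease at the switch to gradient flow. It is therefore at least $s_0-L\ell$.

Put $\ell_0=\theta s/(6L)$. Since $s\le2B$, we have $\ell_0<\min\{\theta,s\}$. Before arclength $\ell_0$, the path cannot reach the boundary, and its slope exceeds $s_0/2\ge s/6$. It therefore continues to $\ell_0$, where $a\ge s\ell_0/6=c_0s^2/B$. Afterwards $a$ does not decrease. ∎

**Lemma 4 (Improvement remains plausible).** *We have $z(x_{t,l})\ge-Z_0$. If $R\le2$, this also holds after any continuation allowed in Theorem 1(b).*

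*Proof.* By (2), it suffices to prove $a/\sigma\ge B^{-13}$ at the output. Set $h_0=Bs$ and $h_1=B^{-4}<\theta$. If $h_0\ge h_1$, then (4) gives $a/\sigma\ge c_0B^{-11}$, also after any continuation. We may therefore assume $h_0<h_1$.

On $[h_0,h_1]$, define the barrier

$$F(h)=B^{-4}h^2\exp\big(Bs/h-2B^2\sqrt h\big).$$

It satisfies

$$e^{-2}\le\frac{F(h)}{B^{-4}h^2}\le e,\qquad \frac{hF'(h)}{F(h)}=2-B\left(\frac sh+B\sqrt h\right)\ge0.\tag{5}$$

*Step 1: approximate homogeneity.* Write $x=x^\ddagger+hu$ with $\|u\|=1$, and suppose $\sigma(x)>0$. Put $v(h)=\psi(x^\ddagger+hu)-\psi(x^\ddagger)$. Taylor's formula gives

$$hv'(h)-2v(h)=-hv'(0)+\int_0^h(2y-h)\big(v''(y)-v''(0)\big)\,dy.$$

By Lemma 1, the integral has norm at most $Kh^{5/2}$. Since $m=-\langle\mu,v\rangle$ and $\sigma=\|Pv\|$, the vector

$$g=-\Phi(z)\mu+\phi(z)Pv/\sigma$$

satisfies $a=\langle g,v\rangle$ and $\partial_ha=\langle g,v'\rangle$. Moreover, $\|g\|\le(\Phi+\phi)B$ and $|\langle g,v'(0)\rangle|\le(\Phi+\phi)s$. Consequently,

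$$|h\,\partial_ha-2a|\le\big(\Phi(z)+\phi(z)\big)\big(sh+KBh^{5/2}\big).\tag{6}$$

*Step 2: the radial derivative on the barrier.* Suppose $h\in[h_0,h_1]$ and $a(x)=F(h)$. Lemma 2(iii) and (5) give $\tau(z)\ge cB^{-4}$, so $z\ge-Z_0\ge-B$. The second bound in Lemma 2(iii) then gives $\sigma\ge\theta h^2/16$. Dividing (6) by $a=\sigma\tau(z)$ and applying (3), we obtain

$$\left|\frac{h\,\partial_ha}{a}-2\right|\le C\log B\left(\frac sh+B\sqrt h\right)<B\left(\frac sh+B\sqrt h\right).$$

By (5), it follows that

$$\partial_ha(x)>F'(h).\tag{7}$$

*Step 3: the path stays above the barrier.* Consider the path until it stops or first reaches distance $h_1$. We claim that $a>F(h)$ whenever $h\ge h_0$. At $h=h_0$ this follows from Lemma 3, because $F(h_0)\le eB^{-2}s^2<c_0s^2/B$.

At a first violation we would therefore have $h>h_0$ and $a=F(h)$. On both pieces of the path, $da/d\ell\ge\partial_ha$ and $dh/d\ell\le1$. Since $F'\ge0$, inequality (7) and continuity show that $a-F(h)$ increases immediately before the violation. It cannot then pass from positive values to zero. This proves the claim.

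*Step 4: the output.* There are three cases.

- If the path reaches distance $h_1$, then $a/\sigma\ge a\ge F(h_1)\ge e^{-2}B^{-12}$ at the output.
- If it stops earlier with $h\ge h_0$, then $a/\sigma\ge F(h)/(2Kh^2)\ge cB^{-4}$.
- If it stops with $h<h_0$, then $\sigma\le2Kh_0^2$ by Lemma 2(i). Hence (4) gives $a/\sigma\ge cB^{-3}$.

Each bound exceeds $B^{-13}$.

Finally, suppose $R\le2$. At points with $h=h_0$ and $\sigma>0$, Lemma 2(iii) gives $z\le2-\lambda/(16K)$. Thus, on that sphere,

$$a\le2KB^2s^2e^{-cB^2}<c_0s^2/B.$$

By Lemma 3, neither the path nor a nondecreasing continuation can reach the sphere. The third case applies. ∎

For any query sequence, let

$$\zeta_t=\frac{f(x_t)-\mu(x_t)}{\sigma(x_t)},$$

with $\zeta_t=0$ at repeated queries. Call a round $t\ge2$ *regular* if $|\zeta_t|\le1$. Part (i) below is standard in greedy kernel interpolation [14]. The alternative in part (ii) underlies Bull's analysis [1], and resembles self-correcting geometry in derivative-free optimization [12].

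**Lemma 5.** *Let $c_1=\theta/(24K)$.*

*(i) At most $B^2$ rounds $t\ge2$ are not regular.*

*(ii) In a regular round with $a(x_t)\ge\alpha>0$, either $\Delta$ decreases by at least $\alpha/4$, or $\sigma(x_t)\ge\alpha/2$.*

*(iii) In a regular round with $\sigma(x_t)>0$ and $z(x_t)\ge-Z$, where $1\le Z\le c_1B$, we have $r_t<r_1+\lambda$ and*

$$\|x_t-x^\dagger\|\le2q+8Z\eta^\dagger/\lambda.$$

*Proof.* The vectors $P\psi(x_t)/\sigma(x_t)$ from different rounds are orthonormal, and $\zeta_t$ is the corresponding coefficient of $f$. Bessel's inequality proves (i).

Part (ii) follows from

$$a(x_t)\le m(x_t)_++\tfrac12\sigma(x_t)\le\big(f(x^\ddagger)-f(x_t)\big)_++\tfrac32\sigma(x_t).$$

For (iii), we have

$$r_t=\Delta+(\zeta_t-z)\sigma\le\Delta+2Z\sigma<r_1+\lambda.$$

With $D=\|x_t-x^\dagger\|$, (A2) gives $D^2\le q^2+2Z\sigma/\lambda$. We may assume $D>q$. Lemma 2 then yields $\sigma\le2\eta^\dagger D+6KD^2$, so

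$$D^2\le qD+\frac{4Z\eta^\dagger}{\lambda}D+\frac{12KZ}{\lambda}D^2.$$

The last coefficient is at most $1/2$, which proves (iii). ∎

We count rounds of large variance by the determinant argument of DeVore, Petrova and Wojtaszczyk [2].

**Lemma 6.** *Let $V\ge\delta>0$ and $p\ge1$ be given, with $p$ an integer. Suppose that vectors $v_1,\dots,v_n$ have norms at most $V$ and lie within $\delta/4$ of a subspace $W$ of dimension at most $p$. If each $v_i$ has distance at least $\delta$ from the span of its predecessors, then $n\le2p\log_2(2V/\delta)$.*

*Proof.* We may assume $y=n/p\ge2$. Splitting the vectors along $W$ and $W^\perp$ writes their Gram matrix $G$ as a sum of two positive semidefinite matrices. One has rank at most $p$, and the other has trace at most $n\delta^2/16$.

By Weyl's inequality, the smallest $n-p$ eigenvalues of $G$ sum to at most $n\delta^2/16$. The others sum to at most $nV^2$. The arithmetic–geometric mean inequality gives

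$$\delta^{2n}\le\det G\le(yV^2)^p(\delta^2/8)^{n-p}.$$

Thus $8^{y-1}\le yV^2/\delta^2$. Since $y\le2^{y-1}$, we obtain $y\le\log_2(2V/\delta)$. ∎

**Lemma 7.** *For each $\alpha\in(0,1]$ there is $J_\alpha$, depending only on $\alpha,B,\theta$, with the following property. In any query sequence, at most $(d+1)^{J_\alpha}$ rounds satisfy both $a(x_t)\ge\alpha$ and $r_t<r_1+\lambda$.*

*Proof.* By (A2) and $r_t\le2B$, these queries lie within $\sqrt{2/\theta}$ of $x^\dagger$. By Lemma 5, all but $B^2+8B/\alpha$ of them have $\sigma(x_t)\ge\alpha/2$.

Let $L^2$ refer to the distribution of $\omega$ in (1). For $x=x^\dagger+hu$ with $\|u\|=1$, define

$$b_j(h)=e^{-\omega h^2/2}\frac{(\sqrt\omega h)^j}{\sqrt{j!}}\in L^2,\qquad \Psi(x)=\big(b_j(h)\otimes u^{\otimes j}\big)_{j\ge0}.$$

Summing the exponential series gives $\langle\Psi(x),\Psi(x')\rangle=k(x,x')$.

The curve $b(h)=(b_j(h))_{j\ge0}$ does not depend on $d$. It is continuous in $\ell^2(L^2)$, since $\langle b(h),b(h')\rangle=\kappa(|h-h'|)$. By compactness, its image on $[0,\sqrt{2/\theta}]$ lies within $\alpha/8$ of $\bigoplus_{j<j_0}E$, for some integer $j_0$ and finite-dimensional $E\subset L^2$, both independent of $d$.

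The relevant vectors $\Psi(x_t)$ therefore lie within $\alpha/8$ of

$$W=\bigoplus_{j<j_0}E\otimes(\mathbb R^d)^{\otimes j},\qquad \dim W\le j_0(\dim E)d^{j_0}.$$

Apply Lemma 6 with $V=1$ and $\delta=\alpha/2$. ∎

The exponent in Lemma 7 may grow as $\alpha$ decreases. The next lemma gives a count that is uniform over small scales. We use it in two settings:

- **General setting.** Consider only rounds with $\Delta\le B^{-4}$, and put $\rho_t=\max\{\eta^\dagger,q\}$.
- **Well-fitted setting.** Assume $\|f-\mu_1\|_{\mathcal H}\le2$, and put $\rho_t=\max\{\eta^\dagger,Bq\}$.

In both settings, Lemma 2(ii) gives $s\ge c\rho_t$. Hence a query satisfying (4) with $\rho/2<\rho_t\le\rho$ has

$$a(x_t)\ge c_2\rho^2/B.\tag{8}$$

**Lemma 8 (Rounds at one scale).** *Fix $\rho>0$ and $Z\in[1,c_1B]$. Let $\mathcal T$ be the set of regular rounds with $\rho/2<\rho_t\le\rho$ whose queries satisfy (4) and $z(x_t)\ge-Z$. Then $r_t\le CB\rho^2$ for $t\in\mathcal T$. Moreover:*

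*(a) in the general setting, if $Z^5\rho\le B^2$, then $|\mathcal T|\le C(d^2\log B+B^2)$;*

*(b) in the well-fitted setting, if $Z=Z_0$, then $|\mathcal T|\le Cd\log B$.*

*Proof.* By Lemma 5(iii),

$$D_t:=\|x_t-x^\dagger\|\le C(q+Z\rho/B)\le C\rho.\tag{9}$$

Since $\nabla f(x^\dagger)=0$, Lemma 1 gives $r_t\le KBD_t^2\le CB\rho^2$.

Put $\alpha=c_2\rho^2/B$. At the first round of $\mathcal T$, we have $\Delta\le\lambda\rho^2$ in case (a) and $\Delta\le\lambda\rho^2/B^2$ in case (b). Thus at most $CB^2$ and $C$ rounds of $\mathcal T$, respectively, decrease $\Delta$ by $\alpha/4$ or more. By (8) and Lemma 5(ii), the remaining rounds have $\sigma(x_t)\ge\alpha/2$.

Let $P_0$ be the projection at the first round of $\mathcal T$. For the remaining rounds, put $v_t=P_0\psi(x_t)$. Lemma 2, applied at that first round, and (9) give $\|v_t\|\le C\rho^2$. The projection at round $t$ annihilates all earlier $v_i$ and maps $v_t$ to a vector of norm $\sigma(x_t)$. Hence $v_t$ has distance at least $\alpha/2$ from their span.

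In case (a), let $W$ be spanned by the partial derivatives of $P_0\psi$ at $x^\dagger$ of orders zero, one and two. Then $\dim W\le(d+1)^2$. Since $q\le\rho$ and $q\le CB^{-5/2}$,

$$\operatorname{dist}(v_t,W)\le KD_t^{5/2}\le C\rho^2\left(q^{1/2}+Z^{5/2}\rho^{1/2}B^{-5/2}\right)\le C\rho^2B^{-5/4}.$$

In case (b), use only orders zero and one. Then $\dim W\le d+1$. Since $q\le\rho/B$,

$$\operatorname{dist}(v_t,W)\le KD_t^2\le C\rho^2B^{-2}\log B.$$

Both errors are at most $\alpha/8$ for $B\ge B_0$. Lemma 6, with $\delta=\alpha/2$ and $V=C\rho^2$, completes the proof. ∎

### 3.3 Proof of Theorem 1

*Proof.* By Lemmas 3 and 4, every query after the first satisfies (4) and $z(x_t)\ge-Z_0$. Discard the first round and the at most $B^2$ irregular rounds.

For (a), first consider rounds with $\Delta>B^{-4}$. There are none if $r_1\le B^{-4}$. In such a round, Lemma 2(ii) gives $s\ge cB^{-5/2}$, so $a(x_t)\ge cB^{-6}$. Lemma 5(iii) gives $r_t<r_1+\lambda$. By Lemma 7, there are at most $(d+1)^J$ such rounds.

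The other rounds belong to the general setting, in which $0<\rho_t\le C$. Group them by the power of two $\rho$ with $\rho/2<\rho_t\le\rho$. Since $Z_0^5\rho\le B^2$, Lemma 8(a) bounds the size of each group by $C(d^2\log B+B^2)$. A group can contain a regret above $\epsilon$ only if $\rho\ge c\sqrt{\epsilon/B}$. There are at most $C\log(B/\epsilon)$ such groups, which proves (a).

For (b), use the well-fitted setting, in which $\rho_t\le CB$. Again at most $C\log(B/\epsilon)$ groups matter, and each has at most $Cd\log B$ rounds by Lemma 8(b). A nondecreasing continuation preserves (4), and Lemma 4 still gives $z\ge-Z_0$. ∎

### 3.4 On Theorem 2

We need one more lemma, which says that most of the cube stays unexplored.

**Lemma 9.** *Given any $n$ observations, an independent uniform point $U\in\mathcal X$ satisfies*

$$\mathbb P\big(\sigma(U)<1/2\big)\le4ne^{-d/14}.$$

*Proof.* Let $\psi_\omega$ and $\sigma_\omega$ correspond to the Gaussian kernel with parameter $\omega$ in (1). The posterior variance is the minimum, over interpolation weights, of an expression linear in the kernel. Since $\mathbb P(\omega\ge1)\ge1/2$ for both mixtures,

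$$\sigma^2(x)\ge\mathbb E_\omega\sigma_\omega^2(x)\ge\tfrac12-\mathbb E_\omega\big[(1-\sigma_\omega^2(x))\mathbf 1_{\omega\ge1}\big].\tag{10}$$

Fix $\omega\ge1$. The quantity $1-\sigma_\omega^2(x)$ is the squared norm of the projection of $\psi_\omega(x)$ onto a space of dimension at most $n$. Bounding an operator norm by a Hilbert–Schmidt norm gives

$$\mathbb E_U[1-\sigma_\omega^2(U)]\le n\big\|\mathbb E\,\psi_\omega(U)\otimes\psi_\omega(U)\big\|_{\mathrm{HS}}=n\left(\mathbb E\,e^{-\omega\|U-U'\|^2}\right)^{1/2},$$

where $U'$ is an independent copy of $U$.

If $Y$ is the difference of two independent uniform variables on $[0,1]$, then

$$\mathbb E\,e^{-Y^2}\le1-\mathbb EY^2+\tfrac12\mathbb EY^4=\tfrac{13}{15}.$$

The preceding bound is therefore at most $n(13/15)^{d/2}\le ne^{-d/14}$. Apply Markov's inequality to the last term of (10). ∎

*Proof of Theorem 2.* Since $m\ge-2B$, every point with $\sigma(x)\ge1/2$ satisfies

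$$a(x)\ge\alpha_B:=\tfrac12\tau(-4B)\ge cB^{-2}e^{-8B^2}.$$

Because $4Te^{-d/14}<1$, Lemma 9 provides such a point in every round up to $T$. Thus the global optimizer satisfies

$$a(x_t)\ge\alpha_B\qquad(2\le t\le T).\tag{11}$$

For a multi-started optimizer, apply Lemma 9 to $U_t$ conditionally on the past. A union bound shows that (11) fails with probability at most $2T^2e^{-d/14}\le2e^{-d/50}$.

Assume (11). If $r_i,r_t\le\epsilon_B$ with $i<t\le T$, then the incumbent at round $t$ also has regret at most $\epsilon_B$. By (A2), $\|x_t-x^\ddagger\|\le2\sqrt{\epsilon_B/\lambda}$. Lemma 1 now gives

$$a(x_t)\le|m(x_t)|+\sigma(x_t)\le4B\|x_t-x^\ddagger\|\le C\sqrt B\,e^{-8.5B^2}<\alpha_B.$$

This contradiction proves (a). Part (b) follows from (11) and Lemma 7 with $\alpha=\alpha_B$. ∎

### 3.5 On Theorem 3

Lemma 4 does not apply to the global optimizer. However, (4) alone controls $z$ until the regret is exponentially small in $B^2$.

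*Proof of Theorem 3.* Every query after the first satisfies (4). Put $c_3=c_1^2/4$. It suffices to bound the number of regular rounds with $\Delta>e^{-c_3B^2}$ by a polynomial in $d$.

If $\Delta>B^{-4}$, then $\tau(z(x_t))\ge a(x_t)\ge cB^{-6}$, so $z(x_t)\ge-Z_0$ by (2). These rounds are counted exactly as in Section 3.3.

Group the other rounds dyadically in the general setting. Their scales satisfy

$$B^{-1/2}e^{-c_3B^2/2}\le\rho\le C,$$

so there are at most $CB^2$ groups. By (8) and (2), each query in the group of scale $\rho$ has

$$z(x_t)\ge-Z(\rho),\qquad Z(\rho)=\sqrt{2\log\frac{B}{c_2\rho^2}}.$$

On this range of scales,

$$1\le Z(\rho)^2\le2c_3B^2+C\log B\le c_1^2B^2,\qquad Z(\rho)^5\rho\le C(\log B)^{5/2}\le B^2.$$

Lemma 8(a) therefore bounds every group by $C(d^2\log B+B^2)$. Adding these counts and enlarging $J$ proves the theorem. ∎

## 4 Analysis of an Example

We now apply the theorems to a single well. Part (c) below uses the experimental protocol of [8]: the global optimizer generates the history, and the local optimizer is run only for comparison.

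**Corollary 1.** *There are absolute constants $B,\theta,J$ with the following property. Let $d\ge35$, let $x_1$ be the center of $[0,1]^d$, and let*

$$f=-B\,k(\cdot,x^\dagger),\qquad \|x^\dagger-x_1\|\le1/B.$$

*(a) The local optimizer has cumulative regret $O(d)$ over every horizon. For $T\le e^{d/40}$, the global optimizer has cumulative regret at least $\theta B\,(T-(d+1)^J)$.*

*(b) If $r_1=\epsilon_B$, the local optimizer halves the initial regret within $O(d)$ queries, whereas the global optimizer makes no improvement within $e^{d/40}$ queries. No deterministic algorithm starting at $x_1$ improves on it within $d$ queries for all such $x^\dagger$.*

*(c) On the history of the global optimizer, $r_{t,g}-r_{t,l}\ge\theta B/2$ in all but $(d+1)^J$ rounds $t\le e^{d/40}$.*

*The statements about the global optimizer in (a) and (b) also hold for every multi-started optimizer, with probability at least $1-2e^{-d/50}$.*

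*Proof.* We have $\|f\|_{\mathcal H}=B$ and $r(x)=B(1-\kappa(\|x-x^\dagger\|))$. Since $\kappa''(0)<0$ and $\kappa'<0$ on $(0,\infty)$, there is an absolute $\theta\in(0,1/4]$ such that $\kappa(1/8)-\kappa(1)\ge\theta$ and

$$1-\kappa(h)\ge\theta h^2,\qquad \kappa'(h)^2\ge\theta(1-\kappa(h))\qquad(0\le h\le1).$$

For $B\ge8$, the initial sublevel set lies within $1/4$ of the center. These facts verify Assumption 1. Fix $B\ge\max\{8,B_0(\theta)\}$ sufficiently large. Since

$$\|f-\mu_1\|_{\mathcal H}\le B\|\psi(x^\dagger)-\psi(x_1)\|\le2,$$

Theorems 1(b) and 2 give (a), the first sentence of (b), and the statement about multi-started optimizers.

For the rest of (b), let $h_*$ solve $B(1-\kappa(h_*))=\epsilon_B$. Answer each query $x$ with

$$-B\kappa\left(\sqrt{\|x-x_1\|^2+h_*^2}\right).$$

After $d$ queries, choose a unit vector $u$ orthogonal to $x_2-x_1,\dots,x_d-x_1$. The answers agree with the objective for $x^\dagger=x_1+h_*u$, and none improves on $x_1$.

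For (c), Lemmas 2(i) and 4 hold on every history. They give

$$r_{t,l}\le\Delta+(2+Z_0)\sigma(x_{t,l})\le r_1+\lambda/2.$$

Compare this with Theorem 2(b). ∎

The range of this objective is at most $B$. Part (c) thus shows that, without a condition such as a lower bound on $\beta_g$, the trivial bound on the regret difference can be improved by at most a constant factor. Part (a) shows that making the difference small by restarts can increase the cumulative regret exponentially.

## 5 Conclusion

We proved that EI maximized locally from the incumbent converges linearly on a class of objectives on which global maximization, and multi-start maximization with a uniform start, stall for exponentially many rounds. A guarantee obtained by comparison with the global optimizer can therefore miss the true performance of a local optimizer by a factor exponential in $d$.

The results assume exact observations, fixed hyperparameters, a sufficiently large amplitude, and a first query in the optimal well. They give no guarantee that the local optimizer finds that well, and the constants have not been optimized. We leave open whether $d^2$ can be replaced by $d$ in Theorem 1(a), and whether the same rates hold for starts at random perturbations of the incumbent.
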